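# Ancestor Relations from Arc Probabilities: A Helly Theorem for Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian structure discovery, exact posterior probabilities are cheaper to compute for arcs than for ancestor relations. Parviainen and Koivisto observed that following arcs of high probability predicts ancestor relations nearly as well as exact averaging. We ask when this shortcut is justified. Let $\alpha$ be the probability that $s$ is an ancestor of $t$, and let $w$ be the probability of the weakest arc on the best path from $s$ to $t$. For every distribution on a Markov equivalence class of indegree at most $k$, where $k\ge2$, we prove that $\alpha\le kw$ and $1-\alpha\le k(1-w)$, however long the paths are. The proof rests on a Helly-type theorem, which also shows that ancestor and non-ancestor statements hold together in some member of the class whenever every $2k$ of them do. The two inequalities describe the attainable pairs $(w,\alpha)$ exactly. We further show that the standard order-modular prior can approximate any distribution on a class, and that with unobserved nodes the shortcut can fail completely at arbitrarily large sample sizes.

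## 1 Introduction

Observational data identify the directed acyclic graph (DAG) of a Bayesian network at best up to Markov equivalence. Bayesian methods therefore report posterior probabilities of structural features rather than a single DAG [11]. Two features of particular interest are arcs and ancestor relations, which represent direct and possibly indirect causation.

The two differ in computational cost. Under an order-modular prior on $n$ nodes, all arc probabilities can be found in $2^n n^{O(1)}$ time [15], whereas the algorithm of Parviainen and Koivisto [19] for ancestor relations takes $O(3^nn^2)$ time. Later algorithms handle other priors [4, 20]. Parviainen and Koivisto also tested a shortcut, *partial Bayesian averaging*, which keeps the arcs whose probability exceeds a threshold and reports the ancestor relations of the resulting graph. They found it almost as accurate as full averaging, with close agreement on large data sets, and recommended it for larger networks.

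This agreement needs an explanation. If each arc of a path has probability $0.99$, the whole path may still be improbable. Conversely, many improbable paths may together make an ancestor relation certain. For general distributions on DAGs, both losses grow with the number of nodes. Do they persist in large samples, where the remaining uncertainty concerns only the choice among equivalent DAGs?

We show that (a) within an equivalence class both losses are bounded by the indegree, for every prior; (b) these bounds are the best possible; and (c) when unobserved nodes cause several classes to tie, no bound in terms of the indegree holds. For example, in a class of indegree four, a path of arcs of probability $0.99$ guarantees an ancestor probability of at least $0.96$, regardless of its length. We are not aware of an earlier guarantee for partial averaging beyond the union bound.

The closest earlier work concerns background knowledge. Dor and Tarsi [6] and Meek [17] decide whether given arcs extend to a member of a class. Fang and He [8] and Fang et al. [9] translate ancestral statements into local clauses and decide their consistency by deleting nodes one at a time. We use both the translation and the deletion step. Our addition is that an inconsistency always has a witness whose size depends only on the indegree. Unlike a consistency test, such a witness yields inequalities between probabilities.

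Section 2 proves the Helly theorem and the error bounds. Section 3 gives the matching constructions and treats unobserved nodes. Section 4 discusses the consequences.

## 2 Deducing Ancestor Relations from Arcs

We identify a DAG on the node set $N$ with its arc set $A$ and write $s\rightsquigarrow t$ if it has a directed path from $s$ to $t$. For a distribution $\mu$ on DAGs and distinct nodes $s,t$, put

$$\alpha=\mu(s\rightsquigarrow t),\qquad w=\max_{v_0,\dots,v_l}\ \min_{1\le i\le l}\mu(v_{i-1}\to v_i),$$

where the maximum is over sequences of distinct nodes with $v_0=s$ and $v_l=t$. At threshold $\tau$, full averaging claims $s\rightsquigarrow t$ if $\alpha>\tau$, and partial averaging claims it if $w>\tau$.

Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [22]. An arc common to all members of a class is *compelled*. The other edges of the skeleton are *reversible*, and they form an undirected graph $U$ on $N$. A linear order is *perfect* if the earlier $U$-neighbors of each node form a clique of $U$. We use the following standard facts [1, 17].

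- **(E1)** The graph $U$ is chordal.
- **(E2)** If $u\to v$ is compelled and $vv'$ is reversible, then $u\to v'$ is compelled.
- **(E3)** The members of the class are exactly the graphs obtained by taking the compelled arcs and orienting $U$ along a perfect order.

If the members have indegree at most $k$, then the cliques of $U$ have at most $k+1$ nodes. Also, in a perfect order no node comes after two nonadjacent neighbors, which gives:

- **(P)** If a perfect order increases along the first edge of an induced path of $U$, then it increases along the entire path.

### 2.1 Ancestor Relations as Clauses

Fix a class and the nodes $s,t$. Let $Z$ consist of $t$ and all nodes with a directed path of compelled arcs to $t$. Let $C$ be the set of second nodes of the induced paths of $U$ that run from $s$ to $Z$. The next lemma is a form of the critical-set characterization [8, 9]. We include a proof because we need the paths it provides.

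**Lemma 1.** *Suppose $s\notin Z$. A member satisfies $s\rightsquigarrow t$ if and only if $s$ has a child in $C$. For each $c\in C$, there is one directed path from $s$ to $t$ that belongs to every member containing $s\to c$.*

*Proof.* Take a shortest directed path from $s$ to $t$ in a member. By (E2), no compelled arc on it is followed by a reversible edge. It therefore begins with a nonempty reversible segment that ends in $Z$. This segment is induced in $U$, since a chord would either shorten the path or close a directed cycle. Thus $s$ has a child in $C$.

Conversely, fix an induced path that witnesses $c\in C$ and continue it to $t$ along compelled arcs. By (P), the result is directed from $s$ to $t$ in every member containing $s\to c$. □

Call the relation $s\rightsquigarrow t$ *certain* if $s\in Z$ or if $C$ contains two nodes that are nonadjacent in $U$. Two such nodes cannot both be parents of $s$. Hence a certain relation holds in every member, always through one of at most two fixed paths. If the relation is not certain, then $C\cup\{s\}$ is a clique of $U$.

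A *clause* is a pair $(x,Y)$, where $Y$ is a nonempty set of $U$-neighbors of the *source* $x$. An order satisfies the clause if $x$ precedes some node of $Y$. An orientation of one reversible edge is a clause with $|Y|=1$. A set of clauses is *consistent* if some perfect order satisfies all of them.

### 2.2 A Helly Theorem

We first find two parts of a chordal graph that cannot both have outgoing arcs. For a node set $X$ in a graph $G$, let $\partial X$ be the set of its neighbors outside $X$. Let $\Gamma[x]$ consist of $x$ and its neighbors. The node $x$ is *simplicial* if $\Gamma[x]$ is a clique.

Call a nonempty set $X$ a *leaf* if $X\cup\partial X$ is a clique and some component $R$ of $G-(X\cup\partial X)$ has $\partial R=\partial X$. We call $R$ a *full component* for $X$. Every node $x$ of a leaf is simplicial, with $\Gamma[x]=X\cup\partial X$. Leaves are the simplicial moplexes of Berry and Bordat [3], and the first step of the next proof is a version of their existence result.

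**Lemma 2.** *A connected chordal graph $G$ that is not complete has disjoint leaves $X$ and $X'$ such that no perfect order directs both an edge out of $X$ and an edge out of $X'$.*

*Proof.* We first show that for every node $x$, every component of $G-\Gamma[x]$ contains a leaf. Within such a component, choose a minimal set $W$ that is itself a component of $G-\Gamma[y]$ for some $y$. The set $\partial W$ is a clique. Otherwise two nonadjacent nodes of it, a shortest path between them through $W$, and the node $y$ would form a chordless cycle.

Each $a\in\partial W$ is adjacent to all of $W$. Indeed, $\Gamma[a]$ contains $\partial W$ and a node of $W$, so a non-neighbor of $a$ in $W$ would lie in a component of $G-\Gamma[a]$ properly contained in $W$. The same argument now applies to each $a\in W$. Thus $W\cup\partial W$ is a clique. The component of $G-(W\cup\partial W)$ containing $y$ is full, so $W$ is a leaf.

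In particular, $G$ has leaves. Choose a leaf $X$ and a full component $R$ for it with $|R|$ minimum. By the first step, $R$ contains a leaf $X'$. Let $R'$ be a full component for $X'$. No edge joins $X$ and $X'$, so $X$ lies in a component $R''$ of $G-(X'\cup\partial X')$.

We claim that $R''$ is also full. If not, pick $y\in\partial X'\setminus\partial R''$ and note that $R'\ne R''$. The set $X'\cup\{y\}\cup R'$ is connected and avoids $X\cup\partial X$. It is therefore contained in $R$, which gives $|R'|<|R|$, a contradiction.

Now suppose a perfect order directs an edge from $x\in X$ to $y\in\partial X$. Since $R$ is full, $R\cup\{y\}$ is connected. Take a shortest path in it from $y$ to any node of $X'$ and prepend $x$. This path is induced, because $x$ has no neighbor in $R$. By (P), $x$ precedes all of $X'$. In the same way, using $R''$, an edge directed out of $X'$ makes some node of $X'$ precede all of $X$. These two conclusions are incompatible. □

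**Lemma 3.** *Let $\Phi$ be an inconsistent set of clauses.*

1. *If the cliques of $U$ have at most $k+1$ nodes, where $k\ge1$, then $\Phi$ has an inconsistent subset of size at most $2k$.*
2. *If $\Phi$ consists of arcs, then it contains an inconsistent pair or a directed cycle within a clique of $U$.*

*Proof.* We use induction on the number of nodes. Suppose some simplicial node $x$ is the source of no clause. Delete $x$ and every clause $(y,Y)$ with $x\in Y$. The remaining clauses are inconsistent in $U-x$, since otherwise we could satisfy $\Phi$ by placing $x$ last. Perfect orders restrict to induced subgraphs, so the subset found by induction is also inconsistent in $U$.

We may thus select one clause with source $x$ for every simplicial node $x$. Consider a component of $U$. If it is complete, then in any order its last node violates its selected clause. This gives at most $k+1\le2k$ inconsistent clauses. If they are arcs, they contain a directed cycle.

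Otherwise take $X$ and $X'$ from Lemma 2. Their boundaries are nonempty, so each has at most $k$ nodes. To satisfy its clause, the last node of $X$ needs a child outside $X$, and likewise for $X'$. Hence the at most $2k$ clauses selected for $X\cup X'$ are inconsistent.

Finally, suppose these clauses are arcs. If none of the arcs selected for $X$ leaves $X$, then they contain a cycle within $X$, and similarly for $X'$. In the remaining case, an arc out of $X$ and an arc out of $X'$ form an inconsistent pair. □

**Theorem 1.** *Consider a Markov equivalence class of indegree at most $k$, where $k\ge1$. A set of statements of the forms $s\rightsquigarrow t$ and $s\not\rightsquigarrow t$ holds in some member if every subset of at most $2k$ statements does. A set of arcs belongs to some member if every subset of at most $k+1$ arcs does. Neither number can be lowered.*

*Proof.* Each statement holds in some member, and we may discard those that hold in all members. By Lemma 1, a remaining statement $s\rightsquigarrow t$ is equivalent to the clause $(s,C)$. A remaining statement $s\not\rightsquigarrow t$ is equivalent to the conjunction of the clauses $(c,\{s\})$ for $c\in C$. If the statements are jointly inconsistent, Lemma 3(1) gives at most $2k$ inconsistent clauses, and these come from at most $2k$ statements. The claim about arcs follows in the same way from Lemma 3(2).

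A directed cycle through a complete graph on $k+1$ nodes shows that $k+1$ is needed. For $2k$, take two cliques of size $k+1$ that share a single node $c$. For each other node $x$, add a node $t_x$ adjacent to the $k$ nodes of the clique of $x$ other than $x$. The perfect orders of this chordal graph define a class of indegree $k$.

The statement $x\rightsquigarrow t_x$ implies that $x$ is not last in its clique. Together, the $2k$ statements make $c$ last in both cliques, which is impossible. Now omit the statement for one node $x$. List the other clique with $c$ last, then the remaining nodes of the clique of $x$ with $x$ last, and then the added nodes. This order is perfect and satisfies all the other statements. □

### 2.3 Error Bounds

For a given source $s$, only the cliques containing $s$ matter. Say that a class has *width at most $k$ at $s$* if every clique of $U$ containing $s$ has at most $k+1$ nodes. This holds whenever the indegree is at most $k$.

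**Lemma 4.** *Let a class have width at most $k$ at $s$, where $k\ge2$. Let $\pi$ be any directed path from $s$ to $t$ in the complete digraph on $N$. There are at most $k$ arcs of $\pi$ such that every member containing these arcs satisfies $s\rightsquigarrow t$.*

*Proof.* If some arc of $\pi$ belongs to no member, choose that arc. If the relation is certain, choose none. Otherwise let $\Phi$ consist of the reversible arcs of $\pi$ and the arcs $c\to s$ for $c\in C$. A member containing $\Phi$ would contain $\pi$ and yet satisfy $s\not\rightsquigarrow t$ by Lemma 1. So $\Phi$ is inconsistent.

Take the pair or cycle given by Lemma 3(2), and choose those of its arcs that lie on $\pi$. A pair contributes at most two arcs. A cycle must use an arc $c\to s$, which is not on $\pi$. Its clique therefore contains $s$, and it contributes at most $k$ arcs. Any member containing the chosen arcs must reverse some arc $c\to s$ with $c\in C$, and so satisfies $s\rightsquigarrow t$. □

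We state the main bound in a form that applies to any posterior, at any sample size.

**Theorem 2.** *Let $k\ge2$. Suppose $\mu$ puts mass at least $1-\eta$ on the union of $r$ Markov equivalence classes, each of width at most $k$ at $s$. Then*

$$\alpha\le rk\,w+\eta,\qquad 1-\alpha\le rk\,(1-w)+\eta .$$

*In particular, a distribution on a single class satisfies*

$$1-k(1-w)\ \le\ \alpha\ \le\ kw. \tag{1}$$

*Proof.* By Lemma 1 and the remarks following it, each class has at most $k$ paths from $s$ to $t$ such that every member with $s\rightsquigarrow t$ contains one of them. Each path has probability at most that of its weakest arc, and hence at most $w$. Summing over the at most $rk$ paths gives the first inequality.

For the second, apply Lemma 4 in each class to a path that attains $w$. This selects at most $rk$ arcs, each absent with probability at most $1-w$. A DAG with $s\not\rightsquigarrow t$ either lies outside the $r$ classes or lacks a selected arc. □

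Away from reversible triangles, the two methods agree almost exactly.

**Corollary 1.** *Let $\mu$ be supported on one class, and suppose $s$ lies in no triangle of $U$. Then either $\alpha=w$, or $\alpha=1$ and $w\ge1/2$.*

*Proof.* If the relation is certain, then $1=\alpha\le2w$. Otherwise $s\notin Z$ and $|C|\le1$, so $\alpha\le w$ by Lemma 1.

For the reverse inequality, assume $w>0$ and take a path $s,v_1,\dots,t$ that attains $w$. Each of its arcs is compelled or reversible. Repeated use of (E2) shows that its maximal initial reversible segment ends at a node $z\in Z$. Thus $z\ne s$, and $v_1$ and $z$ lie in one component of $U-s$. A second neighbor of $s$ in that component would, by chordality, put $s$ in a triangle. So a shortest path from $v_1$ to $z$ in that component remains induced when $s$ is prepended. Hence $v_1\in C$ and $\alpha\ge\mu(s\to v_1)\ge w$. □

The same tools tell us when thresholded claims can all be true at once.

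**Corollary 2.** *Let $\mu$ be supported on one class of indegree at most $k$, where $k\ge1$. Each of the following collections holds in some single member:*

1. *all ancestor and non-ancestor statements of probability greater than $1-1/(2k)$;*
2. *all arcs of probability greater than $1-1/(k+1)$;*
3. *all arcs of probability greater than $1/2$, provided they contain no directed cycle.*

*The thresholds in (1) and (2) cannot be lowered.*

*Proof.* Any $h$ events of probability greater than $1-1/h$ intersect. Apply Theorem 1 for the first two parts and Lemma 3(2) for the third. For sharpness, take the examples in the proof of Theorem 1 and mix uniformly over the members obtained by omitting one statement or arc. □

## 3 Limits of Partial Bayesian Averaging

We now ask how large the discrepancy can be for actual posteriors. Let the data $D$ consist of $m$ independent samples from a strictly positive discrete distribution $P$. We use the BDeu score and a prior that is positive on all DAGs.

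Equivalent DAGs receive the same score [14]. As $m\to\infty$, the posterior concentrates in probability on the DAGs that have the fewest parameters among those that can represent $P$ [5, 13]. If $P$ is faithful to a DAG $B$ on the observed nodes, these DAGs form the class of $B$. The *limiting posterior* is then the prior conditioned on that class, and it obeys (1).

### 3.1 Extremal Distributions

**Lemma 5.** *Let $k\ge2$. Every pair $(w,\alpha)\in[0,1]^2$ that satisfies (1) is attained by a distribution on a class of indegree $k$.*

*Proof.* Suppose first that $\alpha\le w$. Take the complete DAGs on $s=v_0,v_1,\dots,v_k=t$, and let $L_i$ be the cyclic shift of this sequence that starts at $v_i$. Give probability $\alpha$ to $L_0$, probability $1-w$ to $L_1$, and probability $(w-\alpha)/(k-1)$ to each other shift. By (1), the last quantity is at most $1-w$.

The relation $s\rightsquigarrow t$ holds only in $L_0$. The arc $v_{i-1}\to v_i$ fails only in $L_i$, so every arc of the path $v_0,\dots,v_k$ has probability at least $w$. Since $s$ is last in $L_1$, no arc out of $s$ has probability above $w$.

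Suppose next that $\alpha\ge w$. Take a clique on $s,c_1,\dots,c_k$ and a node $t$ adjacent to all the $c_i$. Every order with $t$ last is perfect, and we use only such orders. Within the clique, place $s$ first with probability $(kw-\alpha)/(k-1)$ and last with probability $1-\alpha$. For each $i$, place only $c_i$ after $s$ with probability $(\alpha-w)/(k-1)$. Then each arc $s\to c_i$ has probability $w$, each arc $c_i\to t$ has probability one, and $s\rightsquigarrow t$ has probability $\alpha$. □

### 3.2 The Order-Modular Prior

These distributions might seem to require a contrived prior. Consider, however, the prior used in the experiments of [19], with the bound on parent set size lifted. It weights each DAG by its number of topological orders. Write $\mu_B$ for the limiting posterior on the class of $B$. This prior is known to favor some equivalent DAGs over others [7, 11]. We show that the resulting preferences can be arbitrary.

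**Theorem 3.** *Let $H$ be a DAG on a node set $V$, let $\mu$ be any distribution on its class, and let $\varepsilon>0$. There is a DAG $B$ containing $H$ as an induced subgraph such that no member of its class has an arc entering $V$, and the law of the subgraph on $V$ under $\mu_B$ is within total variation distance $\varepsilon$ of $\mu$.*

*Proof.* By rational approximation, assume that $\mu$ is uniform on a list $H_1,\dots,H_r$, with repetitions allowed and $r\ge2$. Let $q=|V|$, and let $\pi_j(v)$ be the position of $v$ in a topological order of $H_j$. For positive integers $\theta,b,M$, put $a_{jv}=\theta^{\,q-\pi_j(v)}$. The sum $a=\sum_v a_{jv}$ does not depend on $j$. Construct $B$ by adding to $H$:

- a complete DAG on a set $Q$ of $b$ new nodes;
- nodes $z_1,\dots,z_r$, each with parent set $Q$;
- for each $j$ and each $v\in V$, a total of $Ma_{jv}$ sinks with parents $z_j$ and $v$.

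The arcs into the sinks lie in v-structures and are compelled. A member of the class is therefore specified by a member of the class of $H$ and an acyclic orientation of the graph on $Q\cup\{z_1,\dots,z_r\}$ without v-structures. An order gives such an orientation exactly when at most one $z_j$ precedes the last node of $Q$.

To sample from $\mu_B$, give the nodes independent uniform times in $[0,1]$, orient the skeleton by increasing time, and condition on obtaining a member. Denote the time of $v\in V$ by $x_v$ and that of $z_j$ by $y_j$. Let $y_{(2)}$ be the second smallest $y_j$. Let $\Omega$ be the cone of vectors $x$ that orient the skeleton of $H$ as a member of its class. Integrating out $Q$ and the sinks leaves a density proportional to

$$\mathbf 1_\Omega(x)\;y_{(2)}^{\,b}\prod_{j,v}\bigl(1-\max\{y_j,x_v\}\bigr)^{Ma_{jv}} .$$

We take three successive limits.

First, multiply all times by $M$ and let $M\to\infty$. By dominated convergence, the law converges in total variation to the law on the positive orthant with density proportional to

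$$\mathbf 1_\Omega(x)\;y_{(2)}^{\,b}\prod_j f_j(y_j,x),\qquad f_j(y,x)=\exp\Bigl(-\sum_v a_{jv}\max\{y,x_v\}\Bigr).$$

Second, let $b\to\infty$. Consider the region where $y_j$ is smallest, and put $u=\min_{i\ne j}y_i$. The density on this region can be written as

$$\mathbf 1_\Omega(x)\,f_j(y_j,x)\cdot u^b\exp\Bigl(-a\sum_{i\ne j}y_i\Bigr)\cdot g ,$$

where $g$ includes the indicator of the region, $0\le g\le1$, and $g=1$ whenever $u$ exceeds $y_j$ and every $x_v$. Normalize the middle factor to a probability density in $(y_i)_{i\ne j}$. The normalizing constant does not depend on $j$. Under this density, $u$ has a gamma distribution with shape $b+1$ and rate $(r-1)a$, and so tends to infinity in probability. Thus the mean of $g$ tends to one for each fixed $(y_j,x)$.

By dominated convergence, the law of $x$ converges to the normalization of $\mathbf 1_\Omega\sum_j\nu_j$, where $\nu_j$ has density $\int_0^\infty f_j(y,x)\,dy$. The measures $\nu_j$ have equal total mass, since they differ only by a permutation of coordinates.

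Third, let $\theta\to\infty$. Fix $j$ and number the nodes of $V$ by $\pi_j$. Substitute $\xi_v=\theta^{q-v}x_v$ and $\zeta=\theta^{q-1}y$. Then $f_j$ becomes

$$\exp\Bigl(-\sum_{v=1}^q\max\{\theta^{1-v}\zeta,\ \xi_v\}\Bigr),$$

which increases to the integrable function $\exp(-\max\{\zeta,\xi_1\}-\xi_2-\dots-\xi_q)$. So the normalized law of $\xi$ converges to a law on $(0,\infty)^q$. Since $x_{v+1}/x_v=\theta\,\xi_{v+1}/\xi_v$, all but a vanishing fraction of $\nu_j$ lies on the set $x_1<\dots<x_q$. This set is contained in $\Omega$ and yields $H_j$.

The iterated limit is therefore $\mu$. It remains to choose $\theta$, then $b$, and then $M$ sufficiently large. □

Under $\mu_B$, a path of positive-probability arcs between two nodes of $V$ stays in $V$. The reversible cliques at these nodes are those of $H$. Thus, by Lemma 5, limiting posteriors under this prior with width at most $k$ at $s$ approximate every pair allowed by (1).

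Theorem 3 also shows that the thresholded graph need not be a DAG. Every tournament is the strict majority relation of some distribution on linear orders [16]. Taking $H$ complete, we find that every tournament occurs as an induced subgraph of the graph of arcs with limiting probability above $1/2$. Majority cycles for the linear extensions of a single partial order were found by Fishburn [10].

### 3.3 Unobserved Nodes

With unobserved nodes, the limiting posterior still obeys (1) if one class has the fewest parameters. Several classes may tie, however, and then the posterior can keep fluctuating, as it does in other misspecified models [2]. Ghosh et al. [12] study the posterior when a single pair of nodes is confounded. We chain together many copies of a four-node example of the kind considered by Chickering and Meek [5].

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there is a network of indegree two on binary variables, with observed nodes $s$ and $t$, for which the following holds under every strictly positive faithful parameterization. With the uniform prior over DAGs on the observed nodes, the posterior concentrates on DAGs of indegree three. Yet, almost surely,*

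$$w>1-\varepsilon\quad\text{and}\quad\alpha<\varepsilon$$

*for infinitely many sample sizes.*

Almost all parameterizations are strictly positive and faithful [18].

*Proof.* Put $\delta=\varepsilon/36$ and take $r\ge18/(\varepsilon\delta)$. The network consists of the blocks

$$c_{i-1}\to b_i\leftarrow h_i\to c_i\leftarrow d_i,\qquad i=1,\dots,r,$$

where only the $h_i$ are unobserved. Let $s=c_0$ and $t=c_r$. There are $n=3r+1$ observed nodes. Within a block we write $a,b,c,d$ for $c_{i-1},b_i,c_i,d_i$. The observed distribution factorizes as

$$P(c_0)\prod_i P(d_i)\,P(b_i,c_i\mid c_{i-1},d_i),$$

with $P(b\mid a,d)=P(b\mid a)$ and $P(c\mid a,d)=P(c\mid d)$.

*The optimal classes.* For $\sigma\in\{0,1\}^r$, define a DAG $A^\sigma$ with roots $c_0,d_1,\dots,d_r$. If $\sigma_i=1$, give $b$ the parent $a$ and give $c$ the parents $a,b,d$. If $\sigma_i=0$, give $c$ the parent $d$ and give $b$ the parents $a,c,d$. Each $A^\sigma$ represents $P$ and has $n+8r$ parameters.

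Call a nonempty node set *headed* if one of its nodes has all the others as parents. For binary variables, the number of parameters of a DAG equals its number of headed sets. The headed sets of sizes two and three determine the skeleton and the v-structures; compare [21].

Let $A$ represent $P$, and fix a topological order of $A$. If $u$ precedes $v$ and they are dependent given the other predecessors of $v$, then $u$ is a parent of $v$. By faithfulness, two nodes of the sequence $a,b,c,d$ are dependent given any set of other observed nodes that includes the nodes between them. Hence the pairs $ab,bc,cd$ are adjacent in $A$, and the last of the four nodes, say $e$, has the other three as parents.

This gives seven headed subsets of the block that have size at least two and contain $e$. At least one of the three pairs avoids $e$, and two do if $e\in\{a,d\}$. Blocks share at most one node, so $A$ has at least $n+8r$ parameters. If equality holds, its headed sets are those of some $A^\sigma$. The posterior therefore concentrates on the classes of the $A^\sigma$.

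*The posterior on these classes.* The three arcs into $e$ lie in v-structures and are compelled. The remaining edge of a block is $ab$ if $\sigma_i=1$ and $cd$ if $\sigma_i=0$. Each remaining edge is incident with exactly one of $c_0,\dots,c_r$. Those at $c_i$ must point outward if $i\ge1$ and $\sigma_i=1$. Otherwise at most one of them may point inward. There are no further restrictions.

Consequently, all members have indegree at most three. The size of the class is a product of factors in $\{1,2,3\}$, and each $\sigma_i$ affects at most two factors. Changing one coordinate of $\sigma$ thus changes the class size by a factor of at most nine.

The arc $c_{i-1}\to c_i$ is present exactly when $\sigma_i=1$. If $\sigma_i=0$, the sink $b_i$ separates $s$ from $t$ in the skeleton. So $s\rightsquigarrow t$ holds exactly when $\sigma=(1,\dots,1)$.

Let $y_i$ be the ratio of the marginal likelihoods of block $i$ under $\sigma_i=0$ and under $\sigma_i=1$. Conditionally on the optimal classes, the posterior of $\sigma$ is proportional to the class size times $\prod_i y_i^{1-\sigma_i}$. If every $y_i$ lies in $(\delta,2\delta)$, this conditional posterior satisfies

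$$\Pr(\sigma_i=0)\le18\delta=\frac\varepsilon2,\qquad \Pr\bigl(\sigma=(1,\dots,1)\bigr)\le\frac1{1+r\delta/9}<\frac\varepsilon2 .$$

If, in addition, the other DAGs have total mass below $\varepsilon/2$, then $w>1-\varepsilon$ and $\alpha<\varepsilon$.

*The fluctuations.* Both versions of a block have the same number of parameters. Stirling's formula therefore gives

$$\log y_i=\kappa_i+m\bigl[\hat I(b;d\mid a)-\hat I(c;a\mid d)\bigr]+o(1)$$

almost surely, where $\kappa_i$ is a constant and $\hat I$ is the empirical conditional mutual information. Both information terms are smooth nonnegative functions of the distribution that vanish at $P$. By the central limit theorem and a second-order expansion, $(\log y_i-\kappa_i)_i$ converges in law to $(F_i(G))_i$. Here the $F_i$ are quadratic forms, and $G$ is Gaussian with full support on the tangent space of the probability simplex.

The map $(F_1,\dots,F_r)$ is onto $\mathbb R^r$. To see this, add $u_i(-1)^{b+d}+u_i'(-1)^{a+c}$ to the table $P(b,c\mid a,d)$ of block $i$. This adds $2u_i(-1)^{b+d}$ to $P(b\mid a,d)$ and $2u'_i(-1)^{a+c}$ to $P(c\mid a,d)$. On the corresponding tangent vector, $F_i$ equals $\gamma_iu_i^2-\gamma_i'u_i'^2$ with constants $\gamma_i,\gamma_i'>0$. These $r$ values can be prescribed independently.

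The preimage of any nonempty open box is thus nonempty and open, and has positive Gaussian probability. So for large $m$, the probability that all $y_i\in(\delta,2\delta)$ is bounded away from zero. It follows that the two claimed inequalities hold infinitely often with positive probability. This event is invariant under finite permutations of the samples, so it has probability one by the Hewitt–Savage law. □

In this network, $s$ is not an ancestor of $t$. At these sample sizes, full averaging correctly rejects the relation, while partial averaging accepts it even at threshold $1-\varepsilon$.

## 4 Discussion

Within a Markov equivalence class, uncertainty about arc directions does not accumulate along paths. The gap between partial and full Bayesian averaging is controlled by the largest reversible clique at the source node. At threshold $1/2$, the methods can disagree only in the case of a tie or when the source lies in a reversible triangle. This offers an explanation for the close large-sample agreement reported in [19].

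The results also show where the shortcut is unsafe. The threshold $1/2$ can produce directed cycles, and a guarantee that the selected arcs fit together requires $1-1/(k+1)$. Uncertainty about the equivalence class does accumulate along paths, and unobserved nodes can sustain it at arbitrarily large sample sizes. Theorem 2 is accordingly informative only when a few classes carry most of the posterior.

Two questions about particular priors remain open. The construction in Theorem 3 uses a large clique away from $s$, and we do not know whether (1) stays sharp for the order-modular prior when the whole network has indegree $k$. We have also proved Theorem 4 only for the uniform prior.
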